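# Average Convergence Behavior of the Deflation FastICA Algorithm for Complete Source Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douglas, Yuan, and Oja showed that the average inter-channel interference (ICI) of one FastICA unit with kurtosis contrast asymptotically shrinks by the factor 1/3 per iteration. We extend this rule to the complete deflation algorithm, in which each of $m$ units receives one uniformly random start and $t$ iterations and inherits the errors of its predecessors. We assume noiseless mixtures, infinite data, and nonzero kurtoses. For fixed $m$, the average ICI per unit is $\gamma_m3^{-t}+O(t^C9^{-t})$, with an explicit constant $\gamma_m$ that is largest for kurtoses of equal magnitude. For growing $m$, with kurtoses of one sign and polynomially bounded ratios, it is $(2+o(1))3^{-t}\ln m$ once $t$ exceeds a constant multiple of $\sqrt{\ln m}$. We also give an exact single-unit formula for all $m$ and $t$. For polynomially bounded ratios and any signs, we find the limiting distribution of the worst unit's ICI near $t=\log_3(m\ln m)$.

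## 1 Introduction

FastICA separates all sources of a mixture by running one unit after another, keeping each orthogonal to those already found [1]. Let $\kappa_1,\dots,\kappa_m$, $m\ge2$, be the nonzero source kurtoses, and put $K=\mathrm{diag}(\kappa_i)$. For a prewhitened noiseless mixture and infinite data, stage $k$ of this *deflation* algorithm reads, in source coordinates,

$$x_0=P_kz_k,\qquad x_{r+1}=P_kKx_r^3,\qquad c_k=\frac{x_t}{\|x_t\|},\qquad P_{k+1}=P_k-c_kc_k^T. \tag{1}$$

Here $P_1=I$, $t\ge1$, and the cube is entrywise. The $z_k$ are independent standard Gaussian vectors, so each start is uniform among the permitted directions. The iterates are rational in the $z_k$ and are nonzero when the $z_k$ form the standard basis. Hence (1) is defined almost surely.

The *inter-channel interference* of a vector, and its mean over the units, are

$$ICI(c)=\frac{\|c\|^2}{\|c\|_\infty^2}-1,\qquad \overline{ICI}_t=\frac1m\sum_{k=1}^m ICI(c_k). \tag{2}$$

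Following an observation in [2], Douglas, Yuan, and Oja [3] proved the "(1/3)rd Rule" for the first unit. For fixed $m$ and fixed kurtoses,

$$E\{ICI(c_1)\}=g_m3^{-t}+o(3^{-t}). \tag{3}$$

They expressed $g_m$ by multiple integrals and evaluated it for $m\le4$.

Does the whole algorithm obey the same rule? This does not follow from (3). With probability of order $3^{-t}$, which is the order of the average itself, a unit ends far from every source. Its successors then work in a wrong subspace, where the closed form behind (3) is unavailable.

Later work treats closely related iterations as tensor power methods. Anandkumar et al. [4] and Sharan and Valiant [5] recover all components of third-order tensors with high probability. They use restarts or re-randomization and a number of iterations per component that is logarithmic in $m$. Belkin, Rademacher, and Voss [6] prove almost sure superlinear convergence for a wider class of contrasts. Auddy and Yuan [7] give pathwise bounds in terms of the initial point. These results do not determine the average error, which is governed by rare runs. To our knowledge, that average has not been found for the complete algorithm.

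In this paper, we determine it, with a remainder explicit in $m$, $t$, and the kurtoses. From [1, 3] we take the closed form of the single-unit iterates and the Gaussian representation of the start. That the power map suppresses small deflation errors is an idea from [4, 8]. Here we must also handle errors of order one.

Throughout, $q=3^t$, $[m]=\{1,\dots,m\}$, and $\rho=\max|\kappa_i|/\min|\kappa_i|$. We scale $K$ so that $\max|\kappa_i|=1$. The letter $C$ denotes absolute constants.

## 2 Average Behavior of the First Unit

We begin with one unit, for which the average can be computed exactly. Write $Z=z_1$ and $M=\max_iZ_i^2$. The squared entries of $x_t$ are $Y_i^q$, where $Y_i=|\kappa_i|^{1-1/q}Z_i^2$. Let $*$ index the largest $Y_i$, put $W_t=Z_*^2$, and let $n(s)$ count the indices $i\ne*$ with $Y_i>e^{-s}Y_*$. Then

$$ICI(c_1)=\int_0^\infty qe^{-qs}n(s)\,ds. \tag{4}$$

For $s>0$ we have $1+n(s)=\sum_i1\{e^sY_i>\max_{j\ne i}Y_j\}$. In the $i$th term, replace $e^{s/2}Z_i$ by a standard Gaussian variable. This introduces the likelihood ratio $\psi_s(Z_i^2)$, where

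$$\psi_s(y)=\exp\left(-\tfrac s2+\tfrac12(1-e^{-s})y\right).$$

Since stretching a coordinate cannot decrease $M$, we obtain

$$E\{n(s)\}=E\{\psi_s(W_t)\}-1,\qquad E\{Mn(s)\}\le E\{M(\psi_s(W_t)-1)\}. \tag{5}$$

The bound $\Pr\{M>y\}\le me^{-y/2}$ gives $E\{M\}\le2\ln m+2$. It also gives $E\{(1+M)^2e^{sM/2}\}\le Cm^s\ln^2m$ for $s\le1/2$. As $|\partial_s^2\psi_s(y)|\le(1+y)^2e^{sy/2}$, Taylor's formula yields

$$\left|E\{n(s)\}-\tfrac s2(E\{W_t\}-1)\right|\le Cs^2m^{2s}\ln^2m. \tag{6}$$

This also holds for $s>1/2$, because $n(s)\le m$.

For a nonempty $S\subset[m]$, define

$$w(S)=\arg\max_{i\in S}|\kappa_i|Z_i^2,\qquad g(S)=\tfrac12\left(E\{Z_{w(S)}^2\}-1\right), \tag{7}$$

and set $g(\emptyset)=0$. We have $g(S)>0$ for $|S|\ge2$, since $E\{(Z_i^2-1)1\{|Z_i|>b\}\}>0$ for $b>0$.

The indices $*$ and $w([m])$ can differ only if $n(s)\ge1$ for $s=(\ln\rho)/q$. If $s\le1/(4\ln m)$, use (5) with $\psi_s(y)-1\le(sy/2)e^{sy/2}$. Otherwise use the bound on $E\{M\}$. In both cases,

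$$\left|E\{W_t\}-1-2g([m])\right|\le Cq^{-1}\ln\rho\,\ln^2m. \tag{8}$$

**Theorem 1:** *For every $m\ge2$ and $t\ge1$,*

$$E\{ICI(c_1)\}=q\int_0^1u^{q-1/2}E\{e^{(1-u)W_t/2}\}\,du-1. \tag{9}$$

*This average is largest exactly when all $|\kappa_i|$ are equal. If $3^t\ge4\ln m$, then*

$$\left|E\{ICI(c_1)\}-g([m])3^{-t}\right|\le C(1+\ln\rho)(\ln^2m)\,9^{-t}. \tag{10}$$

*Proof:* Insert (5) into (4) and set $u=e^{-s}$ to obtain (9). We have $W_t\le M$, with almost sure equality exactly for equal magnitudes. Inserting (6) and (8) into (4) gives (10). ∎

Thus the constant in (3) is $g_m=g([m])$. Equations (6), (8), and (10) also hold for any subset of the sources, with the same right-hand sides.

## 3 Average Behavior of the Complete Deflation Algorithm

How much of a unit's error is passed on to later units, and can it grow along the way? To state the answer, consider an *ideal extraction* from a set $S$. Starting from $\Sigma_1=S$, remove $w(\Sigma_k)$ from $\Sigma_k$ to obtain $\Sigma_{k+1}$, using a new Gaussian vector at each step. Put

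$$G(S)=2\sum_{k=1}^{|S|}E\{g(\Sigma_k)\},\qquad \gamma_m=\frac{G([m])}m,\qquad L=t\,m^{1/t}+\ln\rho. \tag{11}$$

The following theorem is our main result. Its proof is in the Appendix.

**Theorem 2:** *There is an absolute constant $C$ such that, whenever $3^t\ge L^C$, algorithm (1) satisfies*

$$E\{\overline{ICI}_t\}=\gamma_m\left(\frac13\right)^t+R, \tag{12}$$

*where $|R|\le L^C9^{-t}$ if the kurtoses have one sign, and $|R|\le m^2L^C9^{-t}$ for arbitrary signs. For all $m\ge2$ and all nonzero kurtoses,*

$$0<\gamma_m\le\frac1m\sum_{j=1}^m\Big(E\{\max_{i\le j}Z_i^2\}-1\Big),\qquad |\gamma_m-2\ln m|\le C\ln\ln(3m\rho). \tag{13}$$

*The first upper bound in (13) is attained exactly when all $|\kappa_i|$ are equal.*

For a fixed mixture, $L=O(t)$. The complete algorithm therefore obeys the (1/3)rd Rule for any signs of the kurtoses.

The factor 2 in (11) is the whole leading-order cost of error propagation. A unit that ends between two sources forces one later unit to repeat its error, and longer chains contribute only to $R$. For equal magnitudes, the values of $g_2,g_3,g_4$ in [3] give

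$$\gamma_2=\frac1\pi,\qquad\gamma_3=\frac{2(1+\sqrt3)}{3\pi},\qquad\gamma_4=\frac{3+7\sqrt3}{6\pi}.$$

Now let $m\to\infty$, with kurtoses of one sign and $\ln\rho=O(\ln m)$. If $t\ge C'\sqrt{\ln m}$ for a sufficiently large absolute constant $C'$, then eventually $L^C\le3^{t/2}$. Consequently,

$$E\{\overline{ICI}_t\}=(2+o(1))\,3^{-t}\ln m. \tag{14}$$

In this regime neither the rate nor the leading constant depends on the kurtoses. In particular, $O(\sqrt{\ln m})$ iterations per unit, with no restarts, make the average ICI tend to zero.

## 4 The Distribution of the Largest ICI for Many Sources

A small average does not make every unit accurate. The same analysis locates the number of iterations at which all units become accurate together.

**Theorem 3:** *Let $m\to\infty$ with $\ln\rho=O(\ln m)$ and $3^t\ge m^{2/3}$. The kurtoses may have any signs. Put $\alpha=3^{-t}m\ln m$. For each fixed $\theta\in(0,1)$,*

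$$\Pr\Big\{\max_kICI(c_k)\le\theta\Big\}-\theta^{\alpha}\to0. \tag{15}$$

The proof ends the Appendix. The transition takes place within a bounded number of iterations of $\log_3(m\ln m)$, much later than the onset of (14).

## 5 Conclusions

For noiseless mixtures, infinite data, and nonzero kurtoses, the (1/3)rd Rule holds for the complete deflation algorithm. To leading order, deflation doubles the errors that the units would make after exact predecessors. For kurtoses of one sign and polynomially bounded ratios, the rule applies from $t$ of order $\sqrt{\ln m}$ onward. We do not know whether this range is optimal, or whether the factor $m^2$ for mixed signs is needed.

## Appendix: Proofs of Theorems 2 and 3

We group sources into blocks whenever a unit fails to tell them apart. We then show that $P_k$ stays almost block diagonal and that blocks of three or more sources are rare.

Write $a\lesssim b$ if $a\le L^Cb$ for an absolute constant $C$. Note that $L\ge2$ and $L\ge t+\ln(m\rho)$.

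### A.1 The constant

**Lemma 1:** *The assertions about $\gamma_m$ in Theorem 2 hold. Also, $|G(S)-G(S\setminus\{j\})|\lesssim1$ for $j\in S$.*

*Proof:* Let $V_k$ be the squared Gaussian coordinate of the winner at step $k$ of the ideal extraction. Then $G(S)=E\sum_k(V_k-1)$. Bounding $V_k$ by the largest squared coordinate in $\Sigma_k$ gives the first upper bound in (13), its equality case, and $\gamma_m\le2\ln m+1$. Positivity follows from that of $g$.

Put $\Delta=8\ln m$ and group the sources into classes by the value of $\lfloor\Delta\ln|\kappa_i|\rfloor$. There are at most $H=2+\Delta\ln\rho$ classes.

For the lower bound, put $n_0=m/(H\ln m)$ and $y=2\ln n_0-3\ln\ln(3m)-C$. It suffices to prove $\gamma_m\ge y-O(1)$, so assume $y>0$. For large $C$, the Gaussian tail estimate gives $n_0\Pr\{Z_1^2>y\}\ge3\ln m$.

With probability at least $1-1/m$, therefore, at every step every class with more than $n_0$ remaining members has a remaining squared coordinate above $y$. The winner belongs to such a class in all but at most $Hn_0=m/\ln m$ steps, and then $V_k\ge e^{-1/\Delta}y$. Since $y\le2\ln m$, this gives $\gamma_m\ge y-O(1)$.

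For the last assertion, run the extractions from $S$ and $S\setminus\{j\}$ with the same Gaussian vectors. At each step the first set has exactly one extra element. The two contributions agree unless that element wins, in which case they differ by at most $M+1$. Writing $p_i(\Sigma)=\Pr\{w(\Sigma)=i\}$ and truncating $M$ at $\Delta$, we get

$$|G(S)-G(S\setminus\{j\})|\le(\Delta+1)\,E\sum_k\max_ip_i(\Sigma_k)+C. \tag{16}$$

Let $i,l\in\Sigma$ be in one class. On the event that $i$ wins and $Z_i^2\le\Delta$, exchanging $|\kappa_i|Z_i^2$ and $|\kappa_l|Z_l^2$ changes their joint density by a factor of at most $\exp(\Delta(e^{1/\Delta}-1)/2)\le e$. Thus $p_i\le e\,p_l+m^{-4}$.

Averaging over $l$ gives $\max_ip_i(\Sigma_k)\le e\,E\{1/b_k\mid\Sigma_k\}+m^{-4}$, where $b_k$ is the size of the winner's class within $\Sigma_k$. Finally $\sum_k1/b_k\le H(1+\ln m)$, so the right side of (16) is $\lesssim1$. ∎

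### A.2 Near ties

Let $N\ge1$. Consider at most $m$ independent *scores* $\xi_B=a_B+\ln\chi_B$, where $a_B$ is constant and $\chi_B$ is chi-square with $d_B\in[1,N]$ degrees of freedom. Let $\xi_*$ be the largest score and $F$ its distribution function. Put

$$D=8(N+\ln m),\qquad\Gamma=3D(1+2\ln(mq)),\qquad\mathcal E=\{F(\xi_*)\ge(mq)^{-2}\}.$$

Then $\Pr\{\mathcal E^c\}=(mq)^{-2}$.

**Lemma 2:** *Let $0<h\le1/(2D)$, $\epsilon=2h\Gamma$, and $T=\{B:\xi_B\ge\xi_*-h\}$.*

*(a) For all $B$ and $r\ge1$, $\Pr\{\mathcal E,\ B\in T,\ |T|>r\}\le\epsilon^r\Pr\{B\in T\}$.*

*(b) Condition on the winner and its score, and suppose $\mathcal E$ holds. For each other $B$, choose a subinterval of $[\xi_*-h,\xi_*]$ of length at most $h'$. The events that these scores lie in their intervals are independent, and their probabilities sum to at most $\Gamma h'$.*

*Proof:* Let $f_B$ and $F_B$ be the density and distribution function of $\xi_B$. With $y=e^{x-a_B}$, differentiation verifies that

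$$2f_B(x)=E\{(d_B-\chi_B)1\{\chi_B\le y\}\}=E\{(\chi_B-d_B)1\{\chi_B>y\}\}.$$

Also,

$$E\{\chi_B1\{\chi_B>D\}\}\le3e^{-D/4}E\{e^{3\chi_B/8}\}\le3e^{-D/4}2^N\le1/m.$$

Use the first expression for $f_B$ when $F_B<1/2$ and the second otherwise. This gives

$$f_B/F_B\le D(1-F_B)+1/m\le-D\ln F_B+1/m.$$

Hence $\Psi=1-\ln F$ satisfies $-\Psi'\le D\Psi$. Whenever $F(x)\ge(mq)^{-2}$, it follows that

$$\sum_B\frac{\sup_{[x-2h,x]}f_B}{F_B(x)}\le D\Psi(x-2h)\le eD\Psi(x)\le\Gamma. \tag{17}$$

In (b), the other scores are independently conditioned to lie below $x=\xi_*$, so (17) applies.

For (a), condition on $\xi_B$ and on $B\in T$. The other scores are then independently conditioned to lie below $x=\xi_B+h$. The event $\mathcal E$ requires $F(x)\ge(mq)^{-2}$, and $|T|>r$ requires $r$ of them to lie in $[x-2h,x]$. By (17) and a union bound, the probability is at most $\epsilon^r$. ∎

### A.3 A block-diagonal model

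We use two versions of one construction.

- **Version I** is for kurtoses of one sign, and has $J=\lceil3+4\log_qm\rceil$.
- **Version II** is for arbitrary signs, and has $J=1$.

In both versions, set

$$N=2^J,\quad\tau=\frac1{10m\rho q},\quad A=\tau^{-2},\quad\delta=A^{-6(N+t)},\quad\eta=\sqrt\delta,\quad h=\frac4q\ln\frac1\delta.$$

Since $N\le16L^3$, we have $N,D,\Gamma\lesssim1$ and $h,\epsilon\lesssim1/q$. The hypothesis $q\ge L^C$, with $C$ large, therefore ensures

$$2hD\le1,\qquad2N\epsilon\le q^{-1/2}\le\tfrac12,\qquad q\ge4\ln m.$$

We maintain a partition of $[m]$ into *blocks*, initially singletons of generation 0. Stage $k$ selects a family $T_k$ of blocks and replaces it by its union $U_k$. It also produces a unit vector $v_k$ supported on $U_k$. Both $T_k$ and $v_k$ are defined in Step 3.

If $|T_k|=r+1$, the generation of $U_k$ is $r$ plus the largest generation in $T_k$. A block of generation $j$ has at most $2^j$ elements, and those of generation 1 are exactly the pairs. Let $\ell(B)$ count the completed stages $l$ with $U_l\subset B$.

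Stage $k$ *fails* if any of the following occurs:

1. The event $\mathcal E_k$ of Step 3 does not hold.
2. The generation of $U_k$ exceeds $J$.
3. In Version II, $U_k=\{i,j\}$ is a new pair and $|\kappa_iv_{k,j}^4+\kappa_jv_{k,i}^4|<1/(8\rho q)$.

The construction stops after the first failure, while the algorithm continues.

Write $P=P_k$, and let $P_{BB'}$ denote its submatrices. We prove by induction that, if no stage before $k$ has failed, then

$$\|c_l-v_l\|\le\eta\quad(l<k),\qquad\|P_{BB'}\|\le k\delta A^{\ell(B)+\ell(B')}\quad(B\ne B'). \tag{18}$$

Matrix norms are spectral norms. The case $k=1$ is immediate. Assume (18) at stage $k$.

*Step 1: The model projector.* The first part of (18) shows that $\mathrm{tr}\,P_{BB}$ is within $m\delta$ of $|B|-\ell(B)$. In particular, $\ell(B)\le|B|\le N$. The part of $P$ outside the diagonal blocks thus has norm at most $\sigma=m^2\delta A^{2N}$. Our parameters satisfy $4\sigma A^t\le\delta^{2/3}$.

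By Weyl's inequality, every eigenvalue of a diagonal block is within $\sigma$ of 0 or 1. Rounding these eigenvalues gives an orthogonal projector $Q=\bigoplus_BQ_B$. Comparing traces, we find

$$\|P-Q\|\le2\sigma,\qquad\mathrm{rank}\,Q_B=|B|-\ell(B). \tag{19}$$

*Step 2: The model update does not collapse.* We claim that

$$\|QKx^3\|\ge\tau\|x\|^3\qquad\text{for all }x\in\mathrm{ran}\,Q. \tag{20}$$

In Version I, this follows from $|x^TKx^3|\ge\|x\|^4/(m\rho)$.

In Version II, each nonzero $Q_B$ equals $bb^T$ for a unit vector $b$. The update on this block is $ab\mapsto\kappa_Ba^3b$, where $\kappa_B=\sum_i\kappa_ib_i^4$. For a singleton, $|\kappa_B|\ge1/\rho\ge m\tau$.

For a pair formed at stage $l$, the identity $Pc_l=0$ gives $|b^Tv_l|\le2\sigma+\eta\le2\eta$. So $b$ is within $4\eta$ of a unit vector orthogonal to $v_l$ in that coordinate plane. As stage $l$ did not fail,

$$|\kappa_B|\ge1/(8\rho q)-16\eta\ge m\tau.$$

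The inequality $\sum a_B^6\ge m^{-2}(\sum a_B^2)^3$ now gives (20).

*Step 3: The model run.* Put $\hat x_0=Qz_k$, $\hat x_{r+1}=QK\hat x_r^3$, and $\hat u_r=\hat x_r/\|\hat x_r\|$. The blocks evolve separately. Give each block with $Q_B\ne0$ the score

$$\xi_B=(2/q)\ln\|\hat x_t|_B\|.$$

By homogeneity, $\xi_B$ is $\ln\|\hat x_0|_B\|^2$ plus a function of the direction of $\hat x_0|_B$. Given the past $\mathcal F_k$ and these directions, the scores satisfy the assumptions of Section A.2.

Let $T_k$ and $\mathcal E_k$ be the corresponding set and event. Equivalently, $T_k$ consists of the blocks on which the norm of $\hat u_t$ is at least $\delta^2$ times its largest block norm. Let $v_k$ be the normalized restriction of $\hat u_t$ to $U=U_k$.

*Step 4: The true run follows the model.* By (19), the polar factor $O$ of $P|_{\mathrm{ran}\,Q}$ is an isometry onto $\mathrm{ran}\,P$ that moves unit vectors by at most $4\sigma$. We realize the true start as $x_0=OQz_k$. Given the past, this is standard Gaussian on $\mathrm{ran}\,P$, so the law of the algorithm is unchanged.

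Put $u_r=x_r/\|x_r\|$. Cubing is 3-Lipschitz on the unit ball, so (20) gives

$$\|u_{r+1}-\hat u_{r+1}\|\le(2/\tau)\left(2\sigma+3\|u_r-\hat u_r\|\right).$$

By induction on $r\le t$,

$$\|u_r-\hat u_r\|\le4\sigma A^r\le\delta^{2/3},\qquad\|PKu_r^3\|\ge\tau/2. \tag{21}$$

Thus $\|c_k-v_k\|\le\delta^{2/3}+2\sqrt m\,\delta^2\le\eta$. This is the first part of (18) for the next stage.

*Step 5: Coupling between blocks stays small.* Between two blocks outside $U$, subtracting $c_kc_k^T$ changes the submatrix by at most $\eta^2=\delta$, as (18) permits.

It remains to treat $U$ and a block $B'$ outside it. For $B\notin T_k$, (20) and $\|QK\hat u_{t-1}^3\|\le1$ give

$$\tau\|\hat u_{t-1}|_B\|^3\le\|\hat u_t|_B\|\le\delta^2.$$

Together with (21), this yields

$$\|u_{t-1}|_{U^c}\|\le(\sqrt m\,\tau^{-1/3}+1)\delta^{2/3}\le\delta^{1/3}.$$

Hence $y=Ku_{t-1}^3$ satisfies $\|y\|\le1$ and $\|y|_{U^c}\|\le\delta$.

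Put $\beta=k\delta A^{\ell(B')+\sum_{B\in T_k}\ell(B)}$. Then $\|P_{B'U}\|\le m\beta$, and $c_k=Py/\|Py\|$ satisfies $\|c_k|_{B'}\|\le2(m\beta+\delta)/\tau$. The new submatrix therefore has norm at most $5m\beta/\tau\le A\beta$. The new count is $\ell(U)=1+\sum_{B\in T_k}\ell(B)$, so this completes the induction.

### A.4 Counting blocks and failures

Put $\nu_0=m$. For $j\ge1$, let $\nu_j$ be the expected number of blocks of generation $j$ created at stages where $\mathcal E_k$ holds, including a failing stage.

Such a block arises, for some $r\ge1$, when a block of generation $j-r$ is selected together with $r$ others. Any block is selected at most $N$ times, since each selection absorbs it or lowers its rank. Lemma 2(a) therefore gives $\nu_j\le N\sum_{r=1}^j\epsilon^r\nu_{j-r}$. By induction,

$$\nu_j\le m(2N\epsilon)^j. \tag{22}$$

Next consider the third kind of failure. Suppose $i$ wins, and put $\zeta=e^{q(\xi_j-\xi_i)}\le1$. The quantity being tested is $|\kappa_i\zeta^2+\kappa_j|/(1+\zeta)^2$. It is at least $(1-e^{-1/q})/(4\rho)\ge1/(8\rho q)$ unless

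$$\big|2\ln\zeta-\ln|\kappa_j/\kappa_i|\big|\le1/q.$$

This condition confines $\xi_j$ to an interval of length $q^{-2}$. By Lemma 2(b), this failure occurs together with $\mathcal E_k$ with probability at most $\Gamma q^{-2}$ per stage.

Let $p_{\rm f}$ be the probability of any failure. The first two kinds contribute at most $m(mq)^{-2}+2m(2N\epsilon)^{J+1}$. Hence

$$p_{\rm f}\le\frac3{mq^2}\ \text{ in Version I},\qquad p_{\rm f}\lesssim\frac m{q^2}\ \text{ in Version II}. \tag{23}$$

### A.5 Proof of Theorem 2

Let $S_k$ be the set of sources not in $U_1\cup\dots\cup U_{k-1}$. After a failure, set $S_k=\emptyset$. Call a stage of the construction *fresh* if $U_k\subset S_k$, and *inherited* otherwise. An inherited stage selects a block of positive generation. By (22), the expected number of inherited stages is $\lesssim m/q$.

The score of $i\in S_k$ is $\ln(|\kappa_i|^{1-1/q}z_{k,i}^2)$, exactly as in Section 2. Let $X_k$ and $n_k(s)$ be the ICI and the count defined there, for the sources $S_k$ and the start $z_k|_{S_k}$. Both are zero if $S_k$ is empty. We have $X_k\le m$ and $X_k\le n_k(h)+m\delta^4$.

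Whether stage $k$ is inherited depends on the scores in $S_k$ only through their maximum. Apply Lemma 2(b) to these scores alone, conditioning also on all the other scores. This gives

$$E\sum_{k\ \rm inherited}n_k(h)\le\epsilon\,E\{\#\text{inherited stages}\}+m^2(mq)^{-2}\lesssim\frac m{q^2}. \tag{24}$$

On unit vectors, the ICI is $2m^{3/2}$-Lipschitz. Without failure, $ICI(c_k)$ is therefore within $2m^{3/2}\eta$ of $ICI(v_k)$. At a fresh stage, $ICI(v_k)$ is within $m\delta^4$ of $X_k$.

Without failure, each final block $B$ receives exactly $|B|$ units, because $\ell(B)\le|B|$ and both sides sum to $m$. There are three cases.

- A singleton receives one unit, with $ICI(v_k)=0$.
- A pair receives one unit at a fresh stage $k$ and one at an inherited stage $l$. Orthogonal vectors in a coordinate plane have equal ICI, and $|v_k^Tv_l|\le2\eta$. So the two values differ by at most $8m^{3/2}\eta$.
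- A larger block receives at most $N$ units, each with $ICI(v_k)\le N$. By (22), the expected number of such blocks is $\lesssim m/q^2$.

All the errors involving $\eta$ and $\delta$ sum to at most $q^{-2}$. On failure, the sums of $ICI(c_k)$ and of $X_k$ are each at most $m^2$. Using (24), we obtain

$$\Big|E\sum_kICI(c_k)-2E\sum_kX_k\Big|\lesssim\frac m{q^2}+m^2p_{\rm f}. \tag{25}$$

By Theorem 1,

$$\left|E\{X_k\mid\mathcal F_k\}-g(S_k)/q\right|\lesssim q^{-2}. \tag{26}$$

It remains to compare $S_k$ with the ideal extraction. Let $S_k'$ be $S_k$ with $w(S_k)$ removed, where $w$ is computed from $z_k$. If $S_k$ is empty, so is $S_k'$. By (11),

$$2g(S_k)=G(S_k)-E\{G(S_k')\mid\mathcal F_k\}.$$

Since $S_{m+1}=\emptyset$, summation gives

$$2E\sum_kg(S_k)-G([m])=E\sum_k\left[G(S_{k+1})-G(S_k')\right].$$

At a fresh stage with $|T_k|=1$ that does not fail, $S_{k+1}=S_k'$, because $e^h\ge\rho^{1/q}$. The expected number of other stages that do not fail is $\lesssim m/q$, and at each of them the two sets differ in at most $N+1$ elements. At a failing stage they differ in at most $m$ elements, and afterwards both are empty. Lemma 1 yields

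$$\Big|2E\sum_kg(S_k)-m\gamma_m\Big|\lesssim\frac mq+mp_{\rm f}. \tag{27}$$

Combining (25)–(27) and dividing by $m$ gives $|R|\lesssim q^{-2}+mp_{\rm f}$. Both remainder bounds now follow from (23), and Lemma 1 supplies (13). ∎

### A.6 Proof of Theorem 3

We use Version II and a martingale argument of the kind used for Poisson approximation in [9]. The hypotheses give $L=O(t)$ and $p_{\rm f}\le q^{-1/2+o(1)}$.

Put $s=q^{-1}\ln(1/\theta)$ and $\lambda=sm\ln m$, so that $e^{-\lambda}=\theta^\alpha$. Eventually $s<h$. Let $I_k$ indicate that stage $k$ is fresh and $n_k(s)\ge1$, and put $\pi_k=E\{I_k\mid\mathcal F_k\}$. By (6) and (8),

$$E\{n_k(s)\mid\mathcal F_k\}=s\,g(S_k)+O(L^Cq^{-2}).$$

Since $g(S_k)\le\ln m+1/2$, we have the deterministic bound $\pi_k\le(1+o(1))\lambda/m=o(1)$.

Furthermore,

$$0\le n_k(s)-I_k\le n_k(h)1\{k\text{ inherited}\}+n_k(s)(n_k(s)-1).$$

By Lemma 2(b), the last term has mean at most $\epsilon^2+q^{-2}$. Equations (24), (27), and (13) now give $E\sum_k\pi_k=(1+o(1))\lambda$.

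Put $V=-\sum_k\ln(1-\pi_k)$. The deterministic bound gives $V\le(1+o(1))\lambda$, and the matching mean gives $V/\lambda\to1$ in probability. Let $\mathcal N$ be the event that every $I_k$ vanishes. Successive conditioning shows that

$$E\{1_{\mathcal N}e^V\}=E\prod_k\frac{1-I_k}{1-\pi_k}=1.$$

Along a subsequence with $\lambda$ bounded, bounded convergence gives $\Pr\{\mathcal N\}-e^{-\lambda}\to0$. Along one with $\lambda\to\infty$, we have $\Pr\{\mathcal N\}\le e^{-\lambda/2}+\Pr\{V<\lambda/2\}\to0$. Thus $\Pr\{\mathcal N\}-\theta^\alpha\to0$ in all cases.

Without failure, all blocks are singletons or pairs. The event $\mathcal N$ then says that the largest $ICI(v_k)$ over fresh stages is at most $\theta$. By Section A.5, this maximum differs from $\max_kICI(c_k)$ by $o(1)$. Finally, $\theta^\alpha$ is continuous at each $\theta\in(0,1)$, uniformly in $\alpha\ge0$. Applying the result at thresholds slightly above and below $\theta$ proves (15). ∎
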